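# Long random delays lead coordinate descent to the global minimum of sparse folded concave regression with Gaussian design

Claude

*Autonomous unpublished manuscript*

**Abstract:** Asynchronous block coordinate descent with time perturbation (ATP) has been observed to reach far lower objective values in SCAD regression than the same method without delays. Guarantees of first- or second-order stationarity cannot account for this. We prove that random delays can make coordinate descent a global method, with no noise added to the updates and no change to the penalty. We consider box-constrained SCAD or MCP regression with moderate concavity, an $n\times d$ Gaussian design with $2n\le d=O(n)$, sparsity at most a small multiple of $n$, and standard noise and signal strength conditions. The iteration uses geometric delays and switches between two step sizes according to the observed residual. From every polynomially bounded starting point that does not already fit the data, it converges with high probability to the unique global minimizer, with polynomial iteration complexity. When the starting point or the signal is random and polynomially large, the same iteration without delays converges with high probability to a local minimizer with no zero entry. The delays make the coordinates nearly independent. Their interference then smooths the penalty by an approximately Gaussian kernel, so that the method performs graduated optimization. The mean delay required by the proof is a polynomial of very high degree.

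**Key words:** Convergence analysis; Asynchronous block coordinate descent; Time perturbation; Folded concave penalty; Global optimization

## 1 Introduction

Folded concave penalties, such as the smoothly clipped absolute deviation (SCAD) (Fan and Li, 2001) and the minimax concave penalty (MCP) (Zhang, 2010), select variables without shrinking large coefficients. Their flat tails also create many poor local minimizers. In this study, we consider

$$\min_{x\in[-M,M]^d}\ \Phi(x)\triangleq\frac12\|y-Xx\|^2+\sum_{j=1}^d p(x_j),\tag{1}$$

where $X\in\mathbb R^{n\times d}$, $d>n$, and $p$ is such a penalty. Every solution of $Xx=y$ whose entries lie inside the flat part of $p$ is a local minimizer of problem (1).

Liu et al. (2019) proposed ATP, in which a worker computes a proximal coordinate update, waits for a random time, and then overwrites the coordinate on the server. They suggested that this randomness in time can replace the gradient noise of Jin et al. (2017), and can also overcome sub-optimal local points. In their SCAD experiments the objective value stays above 800 without time perturbation, and falls below 2.5 with it in six of eight instances. Their analysis concerns first-order stationarity only. This leaves open whether delays can provably take a local method to the global optimum.

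We answer this question as follows, measuring magnitudes in units of the regularization parameter.

1. We show that long random delays replace the iterate by a product distribution. This distribution generates its own nearly Gaussian spread, and its mean descends a smoothed version of $\Phi$.

2. We prove convergence to the unique global minimizer with polynomial iteration complexity (Theorem 1). We assume a Gaussian design with $2n\le d\le\kappa n$, sparsity at most $n/K$, and nonzero coefficients of size at least $K$, for a constant $K$. The noise level is at most $1/(K\sqrt{\log d})$ and the concavity of $p$ is at most $2/5$. The signal and the starting point are polynomially bounded, and the initial residual is at least $K\sqrt n$.

3. We prove that the delays are responsible (Theorem 2). Without them, the same algorithm ends at a completely dense local minimizer from most points of any admissible cube of side $n^5$. For polynomially large random signals with at least $\log^2n$ nonzero entries, it does so from the origin too.

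We keep the update, the overwriting, and the random coordinate selection of ATP. We replace its line search by a rule with two step sizes, and treat a box instead of general linear inequalities. Our delays are far longer than those in the experiments, so the results establish a mechanism and do not predict practical running times.

## 2 Related work

Most analyses of asynchronous methods bound the harm caused by delays (Bertsekas and Tsitsiklis, 1989; Sun et al., 2017; Peng et al., 2019). Overwriting with stale values converges for contractive maps (Wu et al., 2023), and the last part of our proof is of this type. It can diverge even for positive definite quadratics (Chazan and Miranker, 1969). We put a random form of this instability to use. Mitliagkas et al. (2016) showed that geometric delays act as momentum. Liang et al. (2026) combined stale coordinate gradients with the smoothing supplied by finite differences.

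Saddle points can be escaped by injecting noise (Ge et al., 2015; Jin et al., 2017), also in asynchronous coordinate descent (Bornstein et al., 2022). Randomized coordinate descent avoids nondegenerate strict saddles from almost every starting point (Chen et al., 2025). Such results do not exclude the dense local minimizers of problem (1), which are second-order stationary. We know of no earlier theorem in which delays produce global optimality while the delay-free method stops at a spurious local minimizer.

For folded concave regression, Zhang and Zhang (2012) related sparse local solutions, the global solution, and the oracle estimator. Our Lemma 2 is a variant of this known local geometry. Good solutions can be reached by a Lasso initialization (Fan et al., 2014), an $\ell_1$ side constraint (Loh and Wainwright, 2015), or continuation in the regularization parameter (Zhao et al., 2018). These methods solve auxiliary problems and are much faster than our bound.

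Explicit smoothing underlies graduated optimization (Hazan et al., 2016) and the smoothed $\ell_0$ method of Mohimani et al. (2009), which the motion of our mean closely resembles. Kleinberg et al. (2018) interpreted stochastic gradient noise as smoothing. Our variance recursion is reminiscent of state evolution (Donoho et al., 2009). Here the gradients are exact, and the smoothing comes from combining coordinates of different ages.

## 3 Problem formulation

We rescale $x$ and $y$ so that the regularization parameter is 1. Fix $\kappa\ge2$, $a>0$, and $A>0$. The large constant $K$ below depends only on $\kappa$ and $a$.

**Assumption 1** The penalty $p$ is even and continuous, with $p(0)=0$. On $(0,\infty)$ it has a $\frac25$-Lipschitz derivative, with $0\le p'\le1$, $p'(0+)=1$, and $p'=0$ on $[a,\infty)$.

This covers SCAD with parameter at least 3.5 and MCP with parameter at least 2.5, including the usual values 3.7 and 3.

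**Assumption 2** We have $2n\le d\le\kappa n$. The columns $X_j$ are independent standard Gaussian vectors normalized to unit length. The response is $y=X\beta^*+w$, where $\beta^*$ is fixed and $w\sim N(0,\varsigma^2I)$ is independent of $X$. The support $S$ of $\beta^*$ has size $k$, and

$$k\le n/K,\qquad \min_{j\in S}|\beta_j^*|\ge K,\qquad \varsigma\sqrt{\log d}\le1/K.$$

**Assumption 3** We have $\|\beta^*\|_\infty\le R$ and $M=n^2R$, where $1\le R\le n^A$.

**Definition 1** The oracle estimator $\beta^\circ$ is the least squares estimator supported on $S$. A starting point $x^0$ is admissible if $\|x^0\|_\infty\le R$ and $\|y-Xx^0\|\ge K\sqrt n$. It may depend on the data.

Write $G=X^{\mathrm T}X$ and $g^\circ=X^{\mathrm T}(y-X\beta^\circ)$, so that $g_S^\circ=0$. Constants $c,C>0$, with or without subscripts, depend only on $\kappa$ and $a$. We always take $n$ sufficiently large in terms of $\kappa$, $a$, and $A$. The Wasserstein distance of order $s$ is denoted by $W_s$.

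For $0<\eta\le1$, let

$$\operatorname{prox}_\eta(u)=\arg\min_z\{\eta p(z)+(z-u)^2/2\},\qquad q(u)=u-\operatorname{prox}_\eta(u).$$

The map $\operatorname{prox}_\eta$ is odd and $(1-0.4\eta)^{-1}$-Lipschitz, and $|\operatorname{prox}_\eta(u)|\le|u|$. The function $q$ is odd, 1-Lipschitz, and supported in $[-a,a]$. It satisfies $0\le q\le\eta$ on $[0,\infty)$ and $q(u)=u$ on $[0,\eta]$.

## 4 Asynchronous block coordinate descent with time perturbation

Each block is one coordinate. Let $T_\eta(x)_j$ be the projection onto $[-M,M]$ of

$$\operatorname{prox}_\eta\big(x_j+\eta X_j^{\mathrm T}(y-Xx)\big).$$

This is the ATP update with proximal parameter $1/\eta$. Set

$$L=\lceil M\rceil,\qquad N=L^{200},\qquad D=L^{300},\qquad \underline\eta=\frac1{100\kappa}.$$

We have not tried to reduce the exponents.

### 4.1 Randomized block variable selection and time perturbation

At time $t$, draw $i_t$ uniformly from $\{1,\dots,d\}$, and draw a delay $\tau_t$ with

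$$\operatorname{Prob}(\tau_t=s)=D^{-1}(1-D^{-1})^{s-1},\qquad s\ge1.$$

All draws are independent of each other and of the data. Let $\eta_t$ be the step size in force at time $t$. Put $z^t=T_{\eta_t}(x^t)$ for $t\ge0$ and $z^t=z^0$ for $t<0$. The server performs

$$x_{i_t}^{t+1}=z_{i_t}^{\,t-\tau_t},\qquad x_j^{t+1}=x_j^t\quad(j\ne i_t).\tag{2}$$

Only the entries of $z^t$ that are used need to be computed.

### 4.2 Step size rule

Let $\sigma_*$ be a large constant depending only on $\kappa$ and $a$. Let $\sigma_0$ be the smallest of $\sigma_*,2\sigma_*,4\sigma_*,\ldots$ that is at least $\sqrt nR$. A *round* consists of $N$ updates.

**Algorithm 1** ATP with two step sizes

1. Initialize $\eta=\underline\eta$.
2. For $\sigma=\sigma_0,\sigma_0/2,\ldots,\sigma_*$, run an outer loop of $L^{104}$ rounds. After each round, set $\eta=1$ if the average of $\|y-Xx^t\|^2$ over that round is at most $d\sigma^2$. Otherwise set $\eta=\underline\eta$.
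3. After the last outer loop, continue with $\eta=\underline\eta$.

Without delays, neither step size ever increases $\Phi$. With delays, the server holds nearly independent samples from the histories of the coordinates. Where the penalty is flat, applying $T_\eta$ multiplies their total variance by about $(1-\eta)^2+\eta^2d/n$. This exceeds 1 for $\eta=1$ and is below 1 for $\eta=\underline\eta$. The rule therefore holds the spread of a typical coordinate near $\sigma$, which becomes a smoothing radius.

## 5 Analyses of convergence and iteration complexity

### 5.1 Convergence analysis

We first collect the properties of the data that we need.

**Lemma 1** There is $\alpha=\alpha(\kappa)>0$ such that, with probability at least $1-C/n$, the following statements hold.

(a) $cI\preceq XX^{\mathrm T}\preceq4\kappa I$, also after deleting any one column of $X$.

(b) $\|Xz\|\ge\|z\|/2$ whenever $z$ has at most $\alpha n$ nonzero entries.

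(c) For every $j$,
$$\max_{l\ne j}|G_{jl}|\le n^{-1/3},\qquad \frac32\le\sum_{l\ne j}G_{jl}^2\le2\kappa,\qquad \sum_{l\ne j}G_{jl}^4\le\frac Cn.$$

(d) For every $j$ and $\theta>0$, at most $\theta d+n^{2/3}$ indices $l\ne j$ satisfy $|G_{jl}|\le\theta/\sqrt n$.

(e) $\|w\|^2\le Cn/\log n$ and $\|g^\circ\|_\infty+\|\beta^\circ-\beta^*\|_\infty\le C/K$.

**Proof** Before normalization, all column norms are $(1+o(1))\sqrt n$. Parts (a) and (b) follow from the Gaussian singular value bounds (Vershynin, 2012, Corollary 5.35) and a union bound. Given $X_j$, the variables $\sqrt nG_{jl}$ for $l\ne j$ are independent and uniformly sub-Gaussian, with variance 1 and density at most $1/2$. Their tail bounds and Rosenthal's inequality give (c). The Dvoretzky–Kiefer–Wolfowitz inequality gives (d). Finally, given $X$ satisfying (b), the entries of $g^\circ$ and $\beta^\circ-\beta^*$ are centered Gaussian with variance at most $4\varsigma^2$. Gaussian tail bounds give (e). ∎

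We fix such data and assume $k\le\alpha n/4$. Parts (a) and (b) imply

$$\|z\|^2\le C\big(\|Xz\|^2+\|z_{J^c}\|^2\big)\qquad\text{for all }z\text{ and all }|J|\le\alpha n.\tag{3}$$

Let $B(x)$ be the number of indices $j\notin S$ with $|x_j|>1/2$. The next lemma describes the region that the algorithm must reach.

**Lemma 2** There is $c_1\in(0,1)$ such that, for $K$ sufficiently large and $B(x)\le\alpha n/2$,

$$\|T_{\underline\eta}(x)-\beta^\circ\|^2\le(1-c_1)\|x-\beta^\circ\|^2.$$

Moreover, $\beta^\circ$ is the unique global minimizer of problem (1).

**Proof** Put $\eta=\underline\eta$, $\delta=x-\beta^\circ$, $z=(I-\eta G)\delta$, and $u=\beta^\circ+\eta g^\circ+z$. By Lemma 1(e), there is $\theta=C/K\le1/4$ with $\|g^\circ\|_\infty\le\theta$ and $|\beta_j^\circ|\ge a+1/(2\theta)$ on $S$. Projection onto the box does not increase the distance to $\beta^\circ$.

Let $I_0=\{j\notin S:|u_j|\le1\}$. Since $p'\ge1/2$ on $(0,1]$, for $j\in I_0$ we have

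$$|\operatorname{prox}_\eta(u_j)|\le(|z_j|-\eta/4)_+\le(1-\eta/8)|z_j|.$$

For every other $j$ we have $|\operatorname{prox}_\eta(u_j)-\beta_j^\circ|\le(1+2\eta\theta)|z_j|$. Outside $S$ this follows from $|z_j|\ge1/2$. On $S$ it follows because $q(u_j)\ne0$ requires $|z_j|\ge1/(2\theta)$. Since $\|z\|^2\le\|\delta\|^2-\eta\|X\delta\|^2$,

$$\|T_\eta(x)-\beta^\circ\|^2\le(1+5\eta\theta)\|\delta\|^2-\eta\|X\delta\|^2-\frac\eta8\|z_{I_0}\|^2.$$

Consider $j\notin S$ with $|x_j|\le1/2$. If $j\in I_0$, then $\delta_j^2\le2z_j^2+2\eta^2(G\delta)_j^2$. Otherwise $\eta|(G\delta)_j|\ge1/4$, so $\delta_j^2\le4\eta^2(G\delta)_j^2$. Inequality (3) gives $\|\delta\|^2\le C(\|X\delta\|^2+\|z_{I_0}\|^2)$. This proves the contraction for large $K$.

A global minimizer $x$ is stationary in each coordinate, so $T_\eta(x)=x$. It also satisfies $B(x)/4\le\Phi(\beta^\circ)\le\|w\|^2/2+ka$. For large $K$, the contraction therefore applies and gives $x=\beta^\circ$. ∎

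Next we describe the effect of the delays. Let $\nu_j^t$ be the conditional law, given the past, of $z_j^{t-\tau_t}$. Then

$$\nu_j^0=\delta_{z_j^0},\qquad \nu_j^{t+1}=(1-D^{-1})\nu_j^t+D^{-1}\delta_{z_j^t}.\tag{4}$$

Put $\vartheta=1-(1-1/D)^N\in[L^{-100}/2,L^{-100}]$ and $\epsilon=L^{-20}$. A *generation* consists of $\lceil1/\vartheta\rceil$ rounds. Quantities without a time index refer to the start of a round, and a superscript $+$ refers to its end. Let $\xi$ have independent entries with laws $\nu_j$.

**Lemma 3** Conditionally on the past, a round has the following properties with probability at least $1-e^{-n}$.

(a) For all $j$, $\nu_j^+=(1-\vartheta)\nu_j+\vartheta\hat\nu_j$, where $\hat\nu_j$ is within $W_4$ distance $\epsilon$ of the law of $T_\eta(\xi)_j$.

(b) The round averages of $\|y-Xx^t\|^2$ and $B(x^t)$ are within 1 of $E\|y-X\xi\|^2$ and $EB(\xi)$, respectively.

**Proof** A write uses a value from the current round with probability at most $\vartheta$. Call such a write early. By memorylessness, any other write to coordinate $j$ has law $\nu_j$. Replacing each early write by an independent sample from that law produces independent, identically distributed ideal writes.

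Let $\ell=n^3\le L^2$. Except with probability $e^{-N\vartheta/3}+Nde^{-\ell/d}$, there are at most $2N\vartheta$ early writes, and every window of $\ell$ writes covers all coordinates. Then, at all but $\ell(1+2N\vartheta)$ times, $x^t$ equals the vector formed from the last $\ell$ ideal writes, with zero assigned to any uncovered coordinate. The law of this vector is within $de^{-\ell/d}$ of that of $\xi$ in total variation.

Let $\varphi$ be a fixed function with values in $[0,1]$. Changing one ideal write changes the average of $\varphi$ over these vectors by at most $2\ell/N$. By McDiarmid's inequality, the round average of $\varphi(x^t)$ is within $2L^{-90}$ of $E\varphi(\xi)$, outside a further event of probability $2e^{-L^{15}}$.

By Eq. (4), $\hat\nu_j$ is a weighted empirical law of $T_\eta(x^t)_j$, with weights within $2\vartheta$ of uniform in total variation. Apply the preceding estimate to the indicators of $T_\eta(x)_j\le z$, for $z$ in a uniform grid of $[-M,M]$ with $L^{90}$ cells. This gives $W_1\le8ML^{-90}$, and hence $W_4^4\le(2M)^3W_1\le\epsilon^4$. Apply it also to the two functions in (b), rescaled to $[0,1]$. A union bound completes the proof. ∎

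Until the proof of Theorem 1, we assume that all rounds under consideration have these properties. The analysis is then deterministic.

Let $m_j$, $V_j$, and $Q_j$ be the mean, variance, and fourth central moment of $\nu_j$. Define

$$V=\sum_jV_j,\qquad Q=\sum_jQ_j,\qquad r=y-Xm,\qquad b=X^{\mathrm T}r.$$

Let $\beta^\dagger$ be the solution of $Xx=y$ nearest to $\beta^\circ$. Put $e=m-\beta^\dagger$ and $\delta=m-\beta^\circ$. Then $r=-Xe$, $\|e-\delta\|\le C\|w\|$, and $E\|y-X\xi\|^2=\|r\|^2+V$. The input to the proximal map is

$$u_j=m_j+(1-\eta)(\xi_j-m_j)+\eta(b_j-Z_j),\qquad Z_j=\sum_{l\ne j}G_{jl}(\xi_l-m_l).\tag{5}$$

Write $s_j^2=\operatorname{Var}Z_j$. Lemma 1(c) and Minkowski's inequality give

$$\sum_js_j^4\le\frac{CV^2}n,\qquad \sum_j\operatorname{Var}u_j\ \begin{cases}\ge1.5V,&\eta=1,\\ \le(1-1.95\eta)V,&\eta=\underline\eta.\end{cases}\tag{6}$$

We compare the centered laws with reference laws $\gamma_j$, which are reset to the point mass at zero at the start of each outer loop. Let $\zeta_j\sim\gamma_j$, and let $\mathcal N$ be an independent standard normal variable. Define

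$$\hat\zeta_j=(1-\eta)\zeta_j+\eta s_j\mathcal N,\qquad \gamma_j^+=(1-\vartheta)\gamma_j+\vartheta\operatorname{Law}(\hat\zeta_j).$$

Every $\gamma_j$ is a mixture of centered Gaussian laws. Put $H_j=W_2^2(\xi_j-m_j,\zeta_j)$ and $H=\sum_jH_j$.

**Lemma 4** Suppose $\|m\|^2+V\le M^2/n$. Then $\hat\nu_j$ is the law of $u_j-\rho_j$, for a random variable $\rho_j$ with $\|\rho_j-q(u_j)\|_{L^4}\le2\epsilon$. Put $F=E\rho$, $\Pi^2=\sum_jE\rho_j^2\le4d$, and $\Delta=\eta b-F$. Then

$$e^+=e+\vartheta\Delta,\qquad \|e^+\|\le\|e\|+\vartheta\Pi,\qquad r^+=(I-\vartheta\eta XX^{\mathrm T})r+\vartheta XF,\tag{7}$$

$$V^+=(1-\vartheta)V+\vartheta\hat V+\vartheta(1-\vartheta)\|\Delta\|^2,\qquad \Big|\hat V^{1/2}-\Big(\sum_j\operatorname{Var}u_j\Big)^{1/2}\Big|\le\Pi,\tag{8}$$

$$Q^+\le(1-c\vartheta)Q+C\vartheta\big(\|r\|^4+V^2/n+d\big),\tag{9}$$

$$H^+\le(1-c\vartheta)H+C\vartheta\big(\sqrt Q+\|r\|^2+\Pi^2\big),\tag{10}$$

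$$\sum_jW_2^2(u_j,m_j+\hat\zeta_j)\le C\big(H+\sqrt Q+\|r\|^2\big).\tag{11}$$

Here $\hat V$ is the sum of the variances of the $\hat\nu_j$.

**Proof** We have $u_j=(1-\eta)\xi_j+\eta(m_j+b_j-Z_j)$ and $|m_j+b_j|\le M/2$. Projection onto the box is thus active only if $|Z_j|>M/2$. The summands of $Z_j$ are bounded by $2Mn^{-1/3}$, so Bernstein's inequality bounds the probability of this event by $2e^{-cn^{1/3}}$. Together with Lemma 3, this proves the first assertion. Relations (7) and (8) follow from the formulas for the mean and variance of a mixture.

Let $\Lambda_j=\sum_{l\ne j}G_{jl}^4Q_l$. Then $\sum_j\Lambda_j\le CQ/n$ and $EZ_j^4\le3s_j^4+\Lambda_j$. By convexity and Eq. (5),

$$E(u_j-\rho_j-m_j)^4\le(1-\eta)Q_j+C(b_j^4+EZ_j^4+1).$$

The center moves by $\vartheta\Delta_j$. To account for this, use $(x+z)^4\le(1+s)^3x^4+(1+1/s)^3z^4$ with $s=\underline\eta\vartheta/8$. We obtain

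$$Q_j^+\le(1-\underline\eta\vartheta/2)Q_j+C\vartheta(b_j^4+EZ_j^4+1).$$

Summing and absorbing the term $CQ/n$ proves (9).

Embed the summands of $Z_j$ successively in a Brownian motion by Skorokhod's theorem (Billingsley, 1995, Theorem 37.6). A centered summand $Y$ takes a time with mean $EY^2$ and second moment at most $4EY^4$. The total time $\tau$ therefore has mean $s_j^2$ and variance at most $4\Lambda_j$. Hence

$$\chi_j^2\triangleq W_2^2(Z_j,s_j\mathcal N)\le E|\tau-s_j^2|\le2\sqrt{\Lambda_j},\qquad \sum_j\chi_j^2\le C\sqrt Q.$$

Since $\xi_j$ and $Z_j$ are independent,

$$W_2(u_j-m_j,\hat\zeta_j)\le(1-\eta)\sqrt{H_j}+\chi_j+|b_j|.$$

This proves (11). Subtracting $\rho_j$ adds at most $\|\rho_j\|_{L^2}$ to this distance. Finally, $W_2^2$ is jointly convex under mixtures, and centering a law cannot increase its distance to a centered law. Young's inequality now gives (10). ∎

The next lemma is the main step. Define

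$$\Gamma(\sigma)=\frac1\sigma+\frac{\sigma^2}{\sqrt n},\qquad \mathcal E(\sigma)=\frac{\sigma^2k+\|w\|^2}{d}+\Gamma(\sigma)\log^3\sigma.$$

**Lemma 5** Choose $\sigma_*$ sufficiently large, and then $K$ sufficiently large. For every admissible starting point, at the end of the outer loop with parameter $\sigma$,

$$\frac{d\sigma^2}2\le V\le2d\sigma^2,\qquad Q\le\frac{d^2\sigma^4}{16},\qquad \|e\|^2+H\le Cd\,\mathcal E(\sigma).\tag{12}$$

The constant $C$ is independent of the choices of $\sigma_*$ and $K$.

**Proof** We use a small constant $\epsilon_1$, chosen before $\sigma_*$. The other constants in this proof do not depend on it. We show inductively that each outer loop starts with

$$\|e\|\le\epsilon_1\sigma\sqrt d,\qquad V\le8d\sigma^2,\qquad Q\le d^2\sigma^4.$$

For the first loop, $V=Q=0$ and $\|e\|\le CR\sqrt d$, so these bounds hold. For later loops they follow from (12), because $\mathcal E(\sigma)/\sigma^2$ can be made uniformly small on $[\sigma_*,\sigma_0]$.

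We argue as long as

$$\|e\|\le2\epsilon_1\sigma\sqrt d.\tag{13}$$

Step 5 shows that this bound never fails. Together with the bound $V\le9d\sigma^2$ maintained in Step 1, it ensures that Lemma 4 applies. For small $\epsilon_1$, it also gives $\|r\|^2\le d\sigma^2/8$.

*Step 1: the variance reaches the prescribed level.* In one round, $V$ and $\|r\|^2$ change by at most 1. By Lemma 3(b), except possibly in the first round of the loop, $\eta=1$ when $V\le\frac34d\sigma^2$, and $\eta=\underline\eta$ when $V\ge\frac32d\sigma^2$.

If $V\ge\frac32d\sigma^2$, relations (6) and (8) give $\hat V\le(1-\underline\eta/2)V$. Also $\|\Delta\|^2\le C\epsilon_1^2d\sigma^2+8d\le\underline\eta V/4$. Thus $V^+\le(1-c\vartheta)V$. It follows that $V\le9d\sigma^2$ throughout, and $V\le2d\sigma^2$ after $C$ generations.

There is $C_0$ such that $\eta=1$ and $V\ge C_0d$ imply $\hat V\ge1.2V$, and hence $V^+\ge(1+\vartheta/5)V$. In every round, $V^+\ge(1-\vartheta)V$. Consequently, once $V\ge2C_0d$, it reaches $d\sigma^2/2$ within $C\log\sigma$ generations and stays above that level.

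Later loops start with $V\ge2d\sigma^2\ge2C_0d$. The first loop starts with $m=z^0$, for which

$$\|r\|\ge\tfrac12\|y-Xx^0\|-C\sqrt d\ge cK\sqrt d.$$

By (7) and Lemma 1(a), both $\|r\|$ and $\|\Delta\|$ are at least $cK\sqrt d$ throughout the first generation. The last term in (8) then gives $V\ge cK^2d\ge2C_0d$.

*Step 2: many coordinates have spread of order $\sigma$.* Relations (9) and (10) keep $Q\le Cd^2\sigma^4$ and $H\le Cd\sigma^2$. Apply (7), (9), and (10) successively, with $\Pi^2\le4d$. From $C\log\sigma$ generations onward,

$$\|r\|^2\le Cd,\qquad \sqrt Q+H\le C(d+\sigma^2\sqrt d).$$

Thus $H/(d\sigma^2)$ is as small as we wish, and $\sum_lE\zeta_l^2\ge(\sqrt V-\sqrt H)^2\ge d\sigma^2/4$. Convexity gives $E\hat\zeta_l^4\le(1-\eta)E\zeta_l^4+3\eta s_l^4$. By (6) and induction over the rounds,

$$\sum_lE\zeta_l^4+\sum_lE\hat\zeta_l^4\le Cd\sigma^4.\tag{14}$$

Choose $l$ uniformly, and let primes denote independent copies given $l$. By the Paley–Zygmund inequality, $|\zeta_l-\zeta_l'|\ge\sigma/2$ with probability at least $c$. Markov's inequality, applied to (14) and to the coupling error $H$, now gives $c_0\in(0,1)$ such that at least $c_0d$ indices satisfy

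$$\operatorname{Prob}\big(\sigma/4\le|\xi_l-\xi_l'|\le\sigma/c_0\big)\ge c_0.$$

Let $\phi_Y$ denote the characteristic function of $Y$, and put $\omega_0=c_0/\sigma$. Since $|\phi_{\xi_l}(\theta)|^2=E\cos(\theta(\xi_l-\xi_l'))$, these indices satisfy

$$V_l\ge c\sigma^2,\qquad |\phi_{\xi_l}(\theta)|\le1-c\sigma^2\theta^2\quad(|\theta|\le\omega_0).\tag{15}$$

By Lemma 1(d), for every $j$ there is a set $J_j$ of at least $c_0d/3$ such indices $l\ne j$ with $|G_{jl}|\ge c_0/(2\sqrt n)$. In particular, $s_j\ge c\sigma$ for every $j$. Hence $\hat\zeta_j$ is a mixture of laws $N(0,v^2)$ with $v\ge c_2\sigma$.

*Step 3: the inputs are smooth at the scale of the penalty.* We claim that, after another $C\log\sigma$ generations,

$$|\phi_{u_j}(\omega)|\le\max\big\{e^{-c_3\sigma^2\omega^2},e^{-\sqrt n}\big\}\qquad\text{for all }j\text{ and }|\omega|\le\sigma^8.\tag{16}$$

By independence,

$$|\phi_{u_j}(\omega)|\le\prod_{l\in J_j}|\phi_{\xi_l}(\eta G_{jl}\omega)|.\tag{17}$$

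Together with (15), this proves (16) for $|\omega|\le\omega_0n^{1/3}$ and fixes $c_3$. Esseen's concentration inequality (Petrov, 1975, Chapter III) states that

$$\operatorname{Prob}(|Y|\le a)\le C\max(a,1/T)\int_{-T}^T|\phi_Y(\omega)|\,d\omega.$$

Taking $T=\min(1,\omega_0n^{1/3})$ gives $\operatorname{Prob}(|u_j|\le a)\le C(\sigma^{-1}+n^{-1/3})$.

Suppose that, from some round onward, (16) holds for $|\omega|\le\Omega$, where $\omega_0n^{1/3}\le\Omega\le\sigma^8$. For $\omega_0\le|\theta|\le\Omega$, the characteristic function of every $\hat\nu_l$ has modulus at most

$$|\phi_{u_l}(\theta)|+2\operatorname{Prob}(|u_l|\le a)+2\epsilon\sigma^8\le1-c,$$

where $c$ is independent of $\Omega$. From one generation later onward, such laws make up at least half of $\nu_l$. Thus $|\phi_{\xi_l}(\theta)|\le1-c/2$ on this range.

Now let $\omega_0n^{1/3}\le|\omega|\le2\Omega$. Every argument in (17) has modulus between $c\omega_0n^{-1/6}$ and $\Omega$. Every factor is therefore at most $1-cn^{-1/3}$, and the product is at most $e^{-\sqrt n}$. The range of validity doubles in each generation, which proves the claim.

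*Step 4: the mean sees a smoothed penalty.* The functions $q$ and $q^2$ are Lipschitz and supported in $[-a,a]$. Their Fourier transforms are bounded. By Plancherel's identity and the Cauchy–Schwarz inequality, these transforms have $L^1$ norm at most $C\sigma^{-4}$ on $|\omega|>\sigma^8$. Fourier inversion and (16) give $Eq(u_j)^2\le C/\sigma$, so $\Pi^2\le Cd/\sigma$.

Apply (7), (9), and (10) again. After another $C\log\sigma$ generations,

$$\|r\|^2\le Cd/\sigma,\qquad \sqrt Q+H\le Cd\,\Gamma(\sigma).\tag{18}$$

This proves the bounds on $Q$ and $H$ in (12).

Define $f_j=Eq(m_j+\hat\zeta_j)$ and $h_j=W_2(u_j,m_j+\hat\zeta_j)$. Since $q$ is odd, its Fourier transform is bounded by $C|\omega|$. For $|\omega|\le C\sqrt{\log\sigma}/\sigma$, bound the difference of the two characteristic functions by $|\omega|h_j$. For larger frequencies, use (16), the bound $v\ge c_2\sigma$, and the tail estimate above. We obtain

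$$|F_j-f_j|\le C\sigma^{-3}h_j\log^{3/2}\sigma+C\sigma^{-4}.$$

By (11) and (18),

$$\sigma^6\|F-f\|^2\le Cd\,\Gamma(\sigma)\log^3\sigma.\tag{19}$$

*Step 5: the smoothed penalty contracts the error.* Let $\psi_v(x)=Eq(x+v\mathcal N)$. Then

$$\psi_v(x)=\frac{2}{v\sqrt{2\pi}}\int_0^a q(z)\,e^{-(z^2+x^2)/(2v^2)}\sinh\Big(\frac{zx}{v^2}\Big)\,dz.$$

Thus $x\psi_v(x)\ge0$ for all $x$, and $x\psi_v(x)\ge cx^2/v^3$ when $|x|\le v$ and $v\ge a$. Fourier inversion gives $|\psi_v|\le C/v^2$ and $|\psi_v'|\le C/v^3$.

Let $J$ consist of $S$ and all other indices with $|m_j|>c_2\sigma$ or $E\hat\zeta_j^2>C_1\sigma^2$. By (13) and (14), $|J|\le\alpha n$ if $C_1$ is large and $\epsilon_1$ is small. For $j\notin J$, at least half of the Gaussian mixture has $v^2\le2C_1\sigma^2$, so $m_jf_j\ge c\sigma^{-3}m_j^2$. For every $j\notin S$, we have $\delta_j=m_j$, $m_jf_j\ge0$, and $|f_j|\le C\sigma^{-3}|m_j|$. On $S$, we use $|f_j|\le C\sigma^{-2}$. Consequently,

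$$\sigma^3\langle\delta,f\rangle\ge c\|\delta_{J^c}\|^2-C\sigma\sqrt k\,\|\delta\|,\qquad \sigma^3\|f\|\le C(\|\delta\|+\sigma\sqrt k).$$

Combine these bounds with (3), (18), (19), and $\|e-\delta\|\le C\|w\|$. Young's inequality gives

$$\sigma^3\langle e,F\rangle\ge c\|e\|^2-Cd\,\mathcal E(\sigma).$$

Since $\langle e,b\rangle=-\|r\|^2$ and $\vartheta\|\Delta\|^2\le\sigma^{-4}$, relation (7) yields

$$\|e^+\|^2\le(1-c\vartheta\sigma^{-3})\|e\|^2+C\vartheta\sigma^{-3}d\,\mathcal E(\sigma).\tag{20}$$

Steps 1–4 take $C\log\sigma$ generations. During that time, $\|e\|$ grows by at most $C\sqrt d\log\sigma\le\epsilon_1\sigma\sqrt d/2$. Afterwards, (20) preserves (13). An outer loop lasts at least $L^4/3\ge C\sigma^3\log\sigma$ generations, so (20) also proves the bound on $e$ in (12). ∎

It remains to remove the spread without losing the mean. Put $U=E\|\xi-\beta^\circ\|^2=V+\|\delta\|^2$.

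**Lemma 6** Choose $\sigma_*$ sufficiently large, and then $K$ sufficiently large. After $\lceil1.1\log\sigma_*/(\underline\eta\vartheta)\rceil$ rounds of line 3 of Algorithm 1, we have $U\le\alpha n/200$.

**Proof** Write $\sigma=\sigma_*$, $\eta=\underline\eta$, and $E_0=d\sigma^{-1}\log^3\sigma$. For $K\ge\sigma^3$ and large $n$, we have $d\,\mathcal E(\sigma)+\|w\|^2+k+1\le CE_0$.

Let $\nu_j^\flat$ be the reflection of $\nu_j$ about $\beta_j^\circ$, and put $\Xi^2=\sum_jW_2^2(\nu_j,\nu_j^\flat)$. Comparing means gives $\|\delta\|\le\Xi/2$. Since the $\gamma_j$ are symmetric, Lemma 5 gives initially

$$\Xi^2\le4(\|\delta\|+\sqrt H)^2\le CE_0,\qquad U\le3d\sigma^2.$$

The estimates below keep $U\le Cd\sigma^2$, so Lemma 4 continues to apply.

Couple two copies $\xi,\tilde\xi$, independently across coordinates, so that $E\|\xi+\tilde\xi-2\beta^\circ\|^2=\Xi^2$. Their proximal inputs satisfy

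$$u+\tilde u-2\beta^\circ=(I-\eta G)(\xi+\tilde\xi-2\beta^\circ)+2\eta g^\circ.$$

Outside $S$, use the oddness and the Lipschitz constant of $\operatorname{prox}_\eta$. On $S$, use $|q|\le\eta$. The analogue of $\Xi$ for the laws $\hat\nu_j$ is then at most $(1-0.4\eta)^{-1}\Xi+C\sqrt{E_0}$. Convexity of $W_2^2$ gives

$$(\Xi^+)^2\le(1+0.82\eta\vartheta)\Xi^2+C\vartheta E_0.$$

Next, (6) gives $E\|u-\beta^\circ\|^2\le(1-1.95\eta)U+(\|\delta\|+\|g^\circ\|)^2$. Outside $S$, the proximal map does not increase absolute values. Therefore

$$U^+\le(1-1.9\eta\vartheta)U+C\vartheta(\Xi^2+E_0).$$

After $g$ rounds, with $s=g\eta\vartheta$, these recursions give $U\le3d\sigma^2e^{-1.9s}+CE_0e^{0.82s}$. At the stated time,

$$U\le Cd\big(\sigma^{-0.09}+\sigma^{-0.098}\log^3\sigma\big).$$

The constant is independent of $\sigma_*$, so the assertion follows. ∎

### 5.2 Iteration complexity analysis

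We can now state the main result.

**Theorem 1** There are constants $K$ and $\sigma_*$, depending only on $\kappa$ and $a$, with the following property. Suppose Assumptions 1–3 hold and $n\ge n_0(\kappa,a,A)$. With probability at least $1-C/n$ over the data, $\beta^\circ$ is the unique global minimizer of problem (1), and for every admissible $x^0$ the iterates of Algorithm 1 satisfy

$$\|x^t-\beta^\circ\|\le\exp(-t/L^{301})\qquad\text{for all }t\ge L^{306}$$

with probability at least $1-2/n$ over the coordinates and delays. Here $L=\lceil n^2R\rceil$. In particular, accuracy $\varepsilon\in(0,1)$ is reached within $L^{306}+\lceil L^{301}\log(1/\varepsilon)\rceil$ updates.

**Proof** Lemma 2 proves the assertion about $\beta^\circ$. Except with probability $L^{105}e^{-n}$, the conclusions of Lemma 3 hold in each of the first $L^{105}$ rounds. Then Lemma 6 applies. Since $EB(\xi)\le4U$, Lemma 3(b) shows that the next round contains a time with $B(x^t)\le\alpha n/4$. Let $t_1\le L^{305}$ be the first such time. We condition only on the history up to $t_1$.

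Let $U_t$ be the value of $U$ for the laws $\nu_j^t$, so that $U_{t_1}\le\alpha n/200+1$. Put

$$v_t=\|x^t-\beta^\circ\|^2,\qquad Y_t=(1-c_1/2)\,d\,v_t+DU_t.$$

Let $\tau$ be the first time $t\ge t_1$ at which $B(x^t)>\alpha n/2$ or $U_t>\alpha n/50$. By Eqs. (2) and (4),

$$E[v_{t+1}-v_t\mid\text{past}]=\frac{U_t-v_t}d,\qquad U_{t+1}-U_t=\frac{\|z^t-\beta^\circ\|^2-U_t}D.$$

For $t<\tau$, Lemma 2 therefore gives

$$E[Y_{t+1}-Y_t\mid\text{past}]\le-\frac{c_1}2(U_t+v_t)\le-\frac{c_1}{2D}Y_t.\tag{21}$$

We first show that $\tau>t_2\triangleq t_1+L^{301}$, except with probability $o(1/n)$. The increments of $Y_t$ are at most $L^4$ in absolute value. By the maximal form of Azuma's inequality, the stopped process stays below $Y_{t_1}+D$ until $t_2$, except with probability $e^{-L}$. This excludes $U_t>\alpha n/50$.

Before $\tau$, the count $B(x^t)$ increases by 1 with probability at most $4U_t/d\le0.08\alpha n/d$. When it is at least $\alpha n/4$, it decreases by 1 with probability at least $(B(x^t)-4U_t)/d\ge0.17\alpha n/d$. Thus $2^{B(x^t)}$ is a supermartingale in that range. Each excursion above $\alpha n/4$ reaches $\alpha n/2$ with probability at most $2^{2-\alpha n/4}$. A union bound over $L^{301}$ starting times proves the claim.

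By (21) and Ville's inequality, with probability at least $1-1/n$,

$$Y_t\le nY_{t_1}e^{-c_1(t-t_1)/(2D)}\qquad\text{for all }t_1\le t\le\tau.$$

For $t\ge t_2$, the right side is below $1/4$. This forces $B(x^t)=0$ and $U_t<1$, so $\tau=\infty$. Finally, $v_t\le Y_t$ and $nY_{t_1}\le L^{303}$ give the stated rate. ∎

## 6 With time perturbation vs. without time perturbation

We now run Algorithm 1 with $\tau_t=0$ and change nothing else.

**Theorem 2** Suppose Assumptions 1–3 hold, together with one of the following conditions.

(a) The point $x^0$ is uniform on a cube of side $n^5$ inside $[-R,R]^d$. The cube may depend on the data.

(b) We have $x^0=0$, $k\ge\log^2n$, and $R\ge n^{A_0}$ for a sufficiently large constant $A_0=A_0(\kappa,a)$. Independently of $X$ and $w$, the set $S$ is uniform among sets of size $k$, and the entries of $\beta_S^*$ are independent and uniform on $[R/2,R]$.

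Then, with probability $1-o(1)$, $x^0$ is admissible and the delay-free iterates converge to a local minimizer all of whose entries exceed $a$ in absolute value. Its objective value is $d\,p(a)$, whereas $\min\Phi\le k\,p(a)+o(n)$.

**Proof** In case (a), $X_1^{\mathrm T}(y-Xx^0)$ has density at most $n^{-5}$. In case (b), $\|y\|\ge R\sqrt k/4-\|w\|$. This proves admissibility.

Consider the linear process obtained by omitting the penalty and the box. Its residuals satisfy

$$\|r^{t+1}\|^2=\|r^t\|^2-\eta_t(2-\eta_t)(X_{i_t}^{\mathrm T}r^t)^2,$$

so $E\|r^t\|^2\le e^{-ct/d}\|r^0\|^2$. Its expected total movement is at most $C\sqrt d\|r^0\|\le CdR=o(M)$. Its expected movement after $t_0=\lceil d\log^2n\rceil$ is $o(1)$. With probability $1-o(1)$, every coordinate is updated before time $3d\log n$.

It therefore suffices to show that, with probability $1-o(1)$, every value written before $t_0$ exceeds $a+1$ in absolute value. The actual and linear processes then coincide forever. They converge to a solution of $Xx=y$ inside the flat region, which is a local minimizer. Since $t_0<N$, all these writes use $\eta=\underline\eta$.

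*Case (a).* Given the data and the coordinate sequence, $x_j^t$ is an affine function of $x^0$. Lemma 1(a) provides $z\in\ker X$ with $z_j=1$ and $\|z\|\le C$. Adding $z$ to $x^0$ adds 1 to $x_j^t$. Some coefficient of the affine function thus has modulus at least $c/\sqrt d$, and $x_j^t$ has density at most $C\sqrt d\,n^{-5}$. A union bound over the $t_0$ writes proves the claim.

*Case (b).* Put $\eta'=\eta/(1-\eta)$. We use two further properties of $X$, which hold with probability $1-o(1)$. First, for all distinct $i,l,j$,

$$|G_{ij}|\ge n^{-5},\qquad |G_{lj}+\eta'G_{ij}G_{il}|\ge n^{-5}.\tag{22}$$

This follows from the density bound in the proof of Lemma 1 and a union bound. Second, every submatrix with $\lceil3d/4\rceil$ columns has smallest singular value at least $1/n$. The Gaussian lower tail estimate of Chen and Dongarra (2005) bounds the failure probability by $(C/n)^{n/2}$ for each of the at most $2^d$ submatrices. Consequently, for every $z\in\mathbb R^n$, at least $d/5$ indices $l$ satisfy

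$$|X_l^{\mathrm T}z|\ge\|z\|/(n\sqrt d).\tag{23}$$

Fix $t<t_0$. Condition on $i_t=j$ and on the first time $s$ with $i_s=j$. We need only consider $s\le3d\log n$. The value written at time $t$ is $\langle z,y\rangle$, where

$$z=\mathcal A_{i_0}\circ\cdots\circ\mathcal A_{i_t}(0),\qquad \mathcal A_i(v)=(I-\eta X_iX_i^{\mathrm T})v+\eta\mathbf 1_{\{i=j\}}X_j.$$

Let $z'=\mathcal A_{i_s}\circ\cdots\circ\mathcal A_{i_t}(0)$. If $t-s\le2$, direct expansion gives $\langle X_j,z'\rangle\ge\eta$.

Otherwise, condition also on the indices after time $s+2$, and write $(i,l)=(i_{s+1},i_{s+2})$. Each inverse map is 2-Lipschitz. Thus $\|z'\|\le n^{-7}$ requires $\mathcal A_l^{-1}\mathcal A_i^{-1}\mathcal A_j^{-1}(0)$ to lie in a fixed ball of radius $8n^{-7}$. This point is a linear combination of $X_j,X_i,X_l$. For distinct indices, the coefficients of $X_i$ and $X_l$ are $-\eta'^2G_{ij}$ and $-\eta'^2(G_{lj}+\eta'G_{ij}G_{il})$. If $\{i,l\}\setminus\{j\}=\{h\}$, the coefficient of $X_h$ is a nonzero constant times $G_{hj}$.

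By (22) and Lemma 1(b), different sets $\{i,l\}\setminus\{j\}$ give points at distance at least $cn^{-5}$. Each set arises from at most three ordered pairs. Hence $\operatorname{Prob}(\|z'\|\le n^{-7})\le3/d^2$.

The indices before $s$ are independent of $z'$ and uniform outside $j$. For a unit vector $v$,

$$\|(I-\eta X_iX_i^{\mathrm T})v\|^{-2}\le1+3(X_i^{\mathrm T}v)^2,$$

and the right side has mean at most $1+C/d$. Given $z'\ne0$, it follows that $E(\|z'\|^2/\|z\|^2)\le n^C$. By Markov's inequality, $\|z\|\ge n^{-C}$ for a larger $C$, except with total probability $C/d^2$.

The vector $z$ is independent of $S$ and $\beta^*$. Except with probability $(4/5)^k$, the set $S$ contains an index satisfying (23). Then $\langle z,y\rangle$ has conditional density at most $n^C/R$. For $A_0$ sufficiently large, a union bound over $t<t_0$ completes the proof. ∎

Theorem 1 applies in both cases. By case (b), restarting the delay-free method at the origin does not reproduce the effect of the delays.

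## 7 Conclusions

For sparse folded concave regression with a Gaussian design, we have proved that sufficiently long random delays and a rule with two step sizes take coordinate descent from any admissible starting point to the global minimizer. In the settings of Theorem 2, removing the delays leaves the same algorithm at a dense local minimizer. The stale values generate a spread that smooths the penalty, and the step size rule reduces this spread gradually. It remains open whether the conclusion holds for delays of practical length, for $d/n\to\infty$, or with the line search and general inequality constraints of the original ATP method.
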